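# A short proof of the O(1/T) convergence of distributed accelerated descent for convex energy resource coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kou, Wang, Bie, Wang and Ding introduced the distributed accelerated descent (DAD) algorithm for energy resource coordination and stated an $O(1/T)$ convergence theorem for it. This paper gives a short, self-contained proof. The setting is a solvable problem with convex costs, closed convex local constraints and a connected undirected network, and the original fixed step sizes are used. The averaged cost exceeds the optimum by at most $O(1/T)$, with the original constant. If a Lagrange multiplier exists, the averaged balance residual is also $O(1/T)$. The proof evaluates one squared norm at two points. At the new iterate it is the squared length of the new multiplier, and at the optimum it is that of the old one. The basic property of the minimization step therefore telescopes by itself, without a gap function or a separate estimate for the multiplier update.

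## 1 INTRODUCTION

In a multi-agent integrated energy system (MA-IES), several owners must meet a common demand while their costs and operating limits remain private. Ref. [1] models this distributed energy resource coordination (DERC) task as a convex program and solves it by the DAD algorithm. Its main result, Theorem 1, gives an $O(1/T)$ rate with fixed step sizes. The proof is presented in outline and rests on the gap-function analysis of Lan, Lee and Zhou [2].

DAD is an instance of the primal–dual method of Chambolle and Pock [3], whose rate has been proved in several ways. Ref. [4] simplified the original argument. Building on the proximal point interpretation in [5], Lu and Yang [6] reduced the estimate of the Lagrangian gap to four lines. For linear constraints, Malitsky [7] eliminated the dual variable and bounded cost and feasibility directly. Yu and Neely [8] obtained such bounds for a closely related method through a drift analysis of accumulated residuals. The method is also a linearized augmented Lagrangian method (see [3, 9]), and [10, 11] analyze such methods through a proximal gradient step.

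Each of these proofs supplements the optimality of the primal step with further identities, which handle the multiplier or the averaged iterate. Here one expansion of a square does that work. The contributions are as follows:

1. The convergence theorem is proved from a single chain of inequalities, for convex and possibly nonsmooth costs, closed convex local sets, a connected undirected graph and an arbitrary starting point. No earlier convergence result or lemma is invoked.

2. The hypotheses are separated. The cost bound needs only an optimal solution. The residual bound also needs the Lagrange multiplier that appears in it, and an example shows that its existence is not automatic.

3. When the decision variable starts at the optimum, the residual constant is shown to be the best possible over all connected graphs and all $T$.

The rate and the form of the constants are already known from [7]. What is offered is a simpler derivation. Also, parts of the algorithm and of the second inequality of Theorem 1 are corrupted in the copy of [1] used for this work. Remark 2 states how they are read.

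Section 2 recalls the model. Section 3 gives the algorithm, the proof and a comparison with earlier proofs. Section 4 contains two examples, and Section 5 concludes.

**Notation.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. For a matrix, $\|\cdot\|$ is the spectral norm. $I_2$ is the $2\times2$ identity matrix and $\otimes$ is the Kronecker product.

## 2 DERC MODEL OF AN MA-IES

There are $n\ge2$ agents. Agent $i$ chooses its net supply $x_i\in\mathbb R^2$ of electricity and gas, pays $f_i(x_i)$, and has net demand $d_i\in\mathbb R^2$. Its capacity, conversion and heat constraints are collected in a set $\Omega_i\subseteq\mathbb R^2$. With $x=(x_1,\dots,x_n)$, $d=(d_1,\dots,d_n)$ and $\Omega=\Omega_1\times\dots\times\Omega_n$, the compact model of [1] is

$$
\min_{x\in\Omega}\ F(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad\sum_{i=1}^n(x_i-d_i)=0. \tag{1}
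$$

## 3 DISTRIBUTED ALGORITHM AND ITS CONVERGENCE

### 3.1 Preliminaries and assumptions

The agents communicate over an undirected graph $G$ with Laplacian $L_G$. Put $L=L_G\otimes I_2$.

**Assumption 1.**

(a) Each $f_i:\mathbb R^2\to\mathbb R$ is convex.

(b) Each $\Omega_i$ is nonempty, closed and convex.

(c) $G$ is connected.

(d) Problem (1) has an optimal solution $x^*$.

Write

$$
w=(x,z),\qquad W=\Omega\times\mathbb R^{2n},\qquad r(w)=x+Lz-d .
$$

By connectivity, the range of $L$ consists of the vectors whose $n$ blocks sum to zero. Hence there is a $z^*$ such that $w^*=(x^*,z^*)$ satisfies $r(w^*)=0$. Fix any such $z^*$.

A vector $y^*$ is a *Lagrange multiplier* if

$$
F(x)+\langle y^*,r(w)\rangle\ge F(x^*)\qquad\text{for all }w\in W. \tag{2}
$$

**Remark 1.** Condition (2) says that $(x^*,y^*,z^*)$ is a saddle point of the Lagrangian $F(x)+\langle z,Ly\rangle+\langle y,x-d\rangle$ used in [1]. Such a point is taken to exist there (Remark 3 of [1]). Here it is required only for the bound in which $y^*$ occurs.

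### 3.2 The DAD algorithm and its convergence theorem

**Algorithm 1** (DAD [1]). Choose $x^0,y^0,z^0\in\mathbb R^{2n}$ and $\alpha,\beta,\gamma>0$. Set $x^{-1}=x^0$ and $z^{-1}=z^0$. For $k=1,2,\dots$, compute

$$
\hat x^k=2x^{k-1}-x^{k-2},\qquad \hat z^k=2z^{k-1}-z^{k-2}, \tag{3}
$$

$$
y^k=y^{k-1}+\tfrac1\alpha\big(\hat x^k+L\hat z^k-d\big), \tag{4}
$$

$$
z^k=z^{k-1}-\tfrac1\beta Ly^k, \tag{5}
$$

$$
x^k=\arg\min_{x\in\Omega}\big\{F(x)+\langle y^k,x\rangle+\gamma\|x-x^{k-1}\|^2\big\}. \tag{6}
$$

The minimizer in (6) exists and is unique by Assumption 1(a), (b). It is computed agent by agent, and each iteration takes two exchanges between neighbours.

**Theorem 1.** *Let Assumption 1 hold, and let $\alpha=2$, $\beta=2\|L\|^2$ and $\gamma\ge\frac12$ (the choice in [1] is $\gamma=2$). Put*

$$
D=\gamma\|x^*-x^0\|^2+\|L\|^2\|z^*-z^0\|^2,\qquad \bar x^T=\frac1T\sum_{k=1}^Tx^k,\qquad \bar z^T=\frac1T\sum_{k=1}^Tz^k .
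$$

*Then, for every $T\ge1$,*

$$
F(\bar x^T)-F(x^*)\le\frac1T\sum_{k=1}^T\big[F(x^k)-F(x^*)\big]\le\frac{D+\|y^0\|^2}{T}. \tag{7}
$$

*If a Lagrange multiplier $y^*$ exists, then also*

$$
\|\bar x^T+L\bar z^T-d\|\le\frac2T\Big[\sqrt{D+\|y^*-y^0\|^2}+\|y^*-y^0\|\Big]. \tag{8}
$$

**Proof.** Let $w^k=(x^k,z^k)$ and $r^k=r(w^k)$, and define

$$
|w|^2=\gamma\|x\|^2+\|L\|^2\|z\|^2,\qquad \lambda^k=y^0+\tfrac12\sum_{j=1}^kr^j\quad(k\ge0).
$$

Update (4) reads $y^k=y^{k-1}+r^{k-1}-\frac12r^{k-2}$ with $r^{-1}=r^0$. By induction, $y^k=\lambda^{k-1}+\frac12r^{k-1}$.

**Step 1: One square.** Fix $k\ge1$. Updates (5) and (6) say that $w^k$ minimizes over $W$ the function

$$
\Phi(w)=F(x)+\|y^k\|^2+\langle y^k,r(w)-r^{k-1}\rangle+|w-w^{k-1}|^2 .
$$

The two middle terms come from the expansion

$$
\big\|\lambda^{k-1}+\tfrac12r(w)\big\|^2=\|y^k\|^2+\langle y^k,r(w)-r^{k-1}\rangle+\tfrac14\|r(w)-r^{k-1}\|^2 .
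$$

Its last term lies between $0$ and $|w-w^{k-1}|^2$, because

$$
\tfrac14\|u+Lv\|^2\le\tfrac12\|u\|^2+\tfrac12\|L\|^2\|v\|^2\le|(u,v)|^2. \tag{9}
$$

Therefore

$$
0\le\Phi(w)-F(x)-\big\|\lambda^{k-1}+\tfrac12r(w)\big\|^2\le|w-w^{k-1}|^2. \tag{10}
$$

**Step 2: Two points.** The function $\Phi-|\cdot|^2$ is convex, so for $0<t<1$,

$$
\Phi(w^k)\le\Phi\big((1-t)w^k+tw^*\big)\le(1-t)\Phi(w^k)+t\Phi(w^*)-t(1-t)|w^k-w^*|^2 .
$$

Subtracting $\Phi(w^k)$, dividing by $t$ and letting $t\to0$ gives $\Phi(w^k)+|w^k-w^*|^2\le\Phi(w^*)$.

The square in (10) equals $\|\lambda^k\|^2$ at $w^k$ and $\|\lambda^{k-1}\|^2$ at $w^*$. The lower bound in (10) at $w^k$ and the upper bound at $w^*$ thus give

$$
F(x^k)+\|\lambda^k\|^2+|w^k-w^*|^2\ \le\ \Phi(w^*)\ \le\ F(x^*)+\|\lambda^{k-1}\|^2+|w^{k-1}-w^*|^2. \tag{11}
$$

**Step 3: Summation.** Adding (11) over $k=1,\dots,T$ yields

$$
\sum_{k=1}^T\big[F(x^k)-F(x^*)\big]+\|\lambda^T\|^2+|w^T-w^*|^2\le D+\|y^0\|^2. \tag{12}
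$$

Together with the convexity of $F$, this proves (7).

By (2), the sum in (12) is at least $-\langle y^*,\sum_{k=1}^T r^k\rangle=-2\langle y^*,\lambda^T-y^0\rangle$. Substituting this and adding $\|y^*\|^2$ gives

$$
\|\lambda^T-y^*\|^2+|w^T-w^*|^2\le D+\|y^0-y^*\|^2. \tag{13}
$$

Since $\bar x^T+L\bar z^T-d=\frac2T(\lambda^T-y^0)$, the triangle inequality proves (8). ∎

**Remark 2** (Relation to the statement in [1]). Updates (3)–(6) are those indicated by the Lagrangian of [1] and its formulas (33)–(35) and (38). Reversing the sign convention for $y$ or $z$ changes no constant. Ref. [1] shows the proximal weight both as $\gamma$ and as $\gamma/2$, and the range $\gamma\ge\frac12$ covers both.

For $\gamma=2$, (7) is the first inequality of Theorem 1 in [1], with the same constants. The second inequality is read as the bound on the averaged residual. This agrees with the averages $\bar x^T,\bar z^T$ defined in that theorem and with the result of [2] from which it is derived. Its printed constants could not be checked against (8). Section 4.1 shows that no smaller constant is valid on all graphs when $x^0=x^*$.

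**Remark 3.** Suppose that $y^*$ exists. Let $\rho_T$ be the right side of (8), and let $R^2$ be the right side of (13). The blocks of $L\bar z^T$ sum to zero, and (2) applies to $(\bar x^T,\bar z^T)$. Hence

$$
\Big\|\sum_{i=1}^n(\bar x_i^T-d_i)\Big\|\le\sqrt n\,\rho_T,\qquad F(\bar x^T)-F(x^*)\ge-\|y^*\|\rho_T .
$$

So $O(1/\varepsilon)$ iterations and communication rounds bring both the absolute cost error and the energy imbalance below $\varepsilon$.

The multipliers are controlled as well. By (9) and (13), the latter being trivial for $T=0$,

$$
\|y^k-y^*\|\le\|\lambda^{k-1}-y^*\|+|w^{k-1}-w^*|\le\sqrt2\,R\qquad(k\ge1).
$$

### 3.3 Comparison with earlier proofs

The ingredients are classical. The function $F(x)+\|\lambda^{k-1}+\frac12r(w)\|^2$ is the augmented Lagrangian plus the constant $\|\lambda^{k-1}\|^2$. Steps 1 and 2 reprove, for this function, the standard proximal gradient inequality (compare [12, Lemma 2.3]). The simplification comes from keeping that constant. The inequality then already contains both the old and the new multiplier, so the multiplier update needs no estimate of its own.

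The closest proof is that of Yu and Neely [8], who note that their analysis adapts to equality constraints. Their virtual queue corresponds to $\lambda^k$. They use the same growth property of a minimizer, and they complete a square as in Step 3. Their one-step bound (Lemma 5) additionally combines a drift estimate (Lemma 4) with a polarization identity for consecutive residuals. It leaves squared residuals that are dealt with in Lemma 6. In the present proof, (10) replaces both ingredients, and no residual term is left over.

Malitsky [7, (29) and (30)] obtains the constants of (7) and (8) for $y^0=0$. His argument combines the proximal inequality with two uses of a three-term quadratic identity, an interpolation identity for the running average, and the cosine law. Here averages enter only in the final step.

The four-line argument of Lu and Yang [6] covers general saddle problems, but it ends at a Lagrangian gap measured in a coupled seminorm. To reach Theorem 1 by that route, one must also:

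- write the updates as a subdifferential inclusion;
- verify that a block matrix is positive semidefinite;
- convert the initial seminorm into the stated distances;
- choose test multipliers that separate cost from feasibility.

None of these steps occurs above, and the quantity that telescopes in (11) is a plain sum of squares.

The augmented Lagrangian analyses [10, 11] add a three-point identity for the multiplier and then specialize a free test vector. The route of [1, 2] uses three proximal inequalities, a gap function and Young's inequality for the cross terms. These steps are also absent. Several of the cited arguments cover more general problems, and the comparison concerns only the proof of Theorem 1.

## 4 CASE STUDIES

The following examples examine the statement of Theorem 1. They are not part of its proof.

### 4.1 Case 1: Sharpness of the residual bound when $x^0=x^*$

Let $G$ be the path on $n$ vertices, and take $f_i=0$, $\Omega_i=\{0\}$ and $d=0$. One may choose $x^*=y^*=z^*=0$. Let $v$ be a unit eigenvector of $L$ for the eigenvalue $\mu=2-2\cos(\pi/n)$. Since $\|L\|\ge2$, the number $\delta=\mu/(2\|L\|)$ tends to $0$ as $n\to\infty$.

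Fix $a,b\ge0$ and start from $x^0=0$, $y^0=av$ and $z^0=bv/\|L\|$, so that $D=b^2$. Then $\lambda^k=a_kv$ and $z^k=b_kv/\|L\|$, where $(a_0,b_0)=(a,b)$ and

$$
b_k=b_{k-1}-\delta(a_{k-1}+\delta b_{k-1}),\qquad a_k=a_{k-1}+\delta b_k .
$$

The iteration matrix acting on $(a_k,b_k)$ is $I_2+\delta J+O(\delta^2)$, with $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For fixed $t>0$ and $T=\lceil t/\delta\rceil$, its $T$th power tends to $e^{tJ}$. Thus $a_T\to a\cos t+b\sin t$.

Choose $t\in[\pi,3\pi/2]$ so that this limit is $-\sqrt{a^2+b^2}$. Then

$$
T\,\|\bar x^T+L\bar z^T-d\|=2|a_T-a|\ \longrightarrow\ 2\Big[\sqrt{a^2+b^2}+a\Big],
$$

which is the constant in (8). For $x^0=x^*$, therefore, no smaller function of $\|y^*-y^0\|$ and $\|L\|\,\|z^*-z^0\|$ works for all connected graphs and all $T$. No sharpness is claimed for the term $\gamma\|x^*-x^0\|^2$.

### 4.2 Case 2: A problem without a Lagrange multiplier

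Take two connected agents with $d=0$ and

$$
\Omega_1=\{(p,g):p^2+(g-1)^2\le1\},\qquad\Omega_2=[-1,1]\times\{0\},\qquad f_1(p,g)=p,\qquad f_2=0 .
$$

The only feasible point of (1) is $x^*=0$, so Assumption 1 holds.

Suppose that $y^*$ satisfies (2). As $z$ is free, $Ly^*=0$, so both blocks of $y^*$ equal some $(u_1,u_2)$. Taking $x_1=0$ and $x_2=(\pm1,0)$ forces $u_1=0$. Taking $x_2=0$ and $x_1=(-\sin\theta,1-\cos\theta)$ then requires $u_2(1-\cos\theta)\ge\sin\theta$, which fails for small $\theta>0$.

The existence of $y^*$ is thus a separate hypothesis of (8). The cost bound (7) still holds in this example.

## 5 CONCLUSION

Under Assumption 1 and the step sizes of Theorem 1, each DAD iteration is a proximal gradient step on the cost plus the squared norm of the next accumulated multiplier. Comparing that step with the optimum gives the telescoping inequality (11). Its sum is the $O(1/T)$ cost bound. When a Lagrange multiplier exists, completing a square in the same sum gives the $O(1/T)$ residual bound.

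## LIST OF ABBREVIATIONS

| Abbreviation | Meaning |
|---|---|
| DAD | Distributed accelerated descent |
| DERC | Distributed energy resource coordination |
| MA-IES | Multi-agent integrated energy system |

## REFERENCES

Where an arXiv identifier is given, lemma and equation numbers refer to the arXiv version.

1. Kou, Y., Wang, Y., Bie, Z., Wang, X., Ding, T.: Distributed accelerated descent algorithm for energy resource coordination in multi-agent integrated energy systems. IET Gener. Transm. Distrib. 15, 1884–1896 (2021)
2. Lan, G., Lee, S., Zhou, Y.: Communication-efficient algorithms for decentralized and stochastic optimization. arXiv:1701.03961 (2017)
3. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
4. Chambolle, A., Pock, T.: On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program. 159, 253–287 (2016)
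5. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5(1), 119–149 (2012)
6. Lu, H., Yang, J.: On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165 (2023)
7. Malitsky, Y.: The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602 (2017)
8. Yu, H., Neely, M.J.: A simple parallel algorithm with an O(1/t) convergence rate for general convex programs. SIAM J. Optim. 27(2), 759–783 (2017). arXiv:1512.08370
9. Esser, E., Zhang, X., Chan, T.F.: A general framework for a class of first order primal-dual algorithms for convex optimization in imaging science. SIAM J. Imaging Sci. 3(4), 1015–1046 (2010)
10. Xu, Y.: First-order methods for constrained convex programming based on linearized augmented Lagrangian function. arXiv:1711.08020 (2017)
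11. Sabach, S., Teboulle, M.: Faster Lagrangian-based methods in convex optimization. SIAM J. Optim. 32(1), 204–227 (2022). arXiv:2010.14314
12. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2(1), 183–202 (2009)
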